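# Fair access to safe model explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin-distancing (Yan and Zhang, 2022) prevents gaming by withholding the explanations near the decision boundary. Applicants whose cases were closest are therefore never explained. We ask whether a lottery over safe explanation sets can guarantee every applicant a real chance of an explanation. We answer this for homogeneous linear models on the sphere in $\mathbb R^d$, with manipulation radius $r$ and risk threshold $\kappa$. No guarantee can exceed $1/2$. Up to universal constants, a guarantee of $1/2-\Delta$ is compatible with withholding an $\ell$ fraction of all explanations if and only if $\ell\Delta\gtrsim rd/\kappa$. The optimal lottery measures margins from a randomly tilted copy of the model. Conversely, every safe explanation set lies inside a tilted margin-distanced set, apart from an exponentially small remainder. If applicants also reason about the lottery itself, the best guarantee as $r\to0$ is exactly $\kappa/2$.

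## 1 INTRODUCTION

A right to an explanation belongs to each individual. An organization does not honor it by explaining most of its decisions, if the same people are left out every time. Yet an organization has a reason to leave some people out, because explanations teach applicants how to misreport their features.

Yan and Zhang (2022) formalize this conflict for example-based explanations. The organization publishes labeled examples, and applicants condition their prior on the labels. A release is safe if no small misreport across the decision boundary looks likely to pay off. Their method, *margin-distancing*, achieves safety by withholding all examples of small margin. In their Section 6.3 they observe that this affects groups unequally, and they leave the concern unresolved.

In this work, we ask whether that exclusion is necessary. We keep the deployed model fixed and let the organization draw its explanation set at random. Every realized set must be safe. The goal is to maximize the chance of being explained for the worst-off applicant.

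Our main observation is that safety does require a margin, but not around the true boundary. The margin must surround the boundary that applicants *infer* from the release. The two boundaries can differ even when all published labels are correct. By randomizing the inferred one, the organization spreads the omissions over different people.

**Our Contributions:**

(1) We introduce *tilted margin-distancing* and prove that it is safe at every tilt (Theorem 1). In high dimension, the tilts we use require no larger margin than ordinary margin-distancing (Proposition 2).

(2) We show that there is essentially no other way to be safe. Any safe set is margin-distanced from its own posterior mean, except on a $2^{4-d}$ fraction of the sphere (Theorem 2 and Corollary 1).

(3) We determine the best individual guarantee and its tradeoff with overall transparency, up to universal constant factors in $r$ (Theorems 3 and 4).

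(4) When applicants account for how the release was chosen, we show that the ceiling falls from $1/2$ to $\kappa/2$, and that this constant is sharp (Theorem 5).

## 2 RELATED WORKS

**Transparency vs Gaming:** The closest work is Yan and Zhang (2022), whose model we adopt. They compute boundary certainty for the one-parameter family of margin-distanced sets, whereas our converse results cover all explanation sets. Tsirtsis and Gomez-Rodriguez (2020) choose counterfactual explanations to maximize the organization's utility. Cohen et al. (2024) and Hikri and Rosenfeld (2026) study partial disclosure of a classifier. Gaikwad (2026) compares abstention rules for a classifier that answers queries. To our knowledge, no earlier work guarantees each individual a chance of an explanation subject to safety. Section 5 uses the commitment model of Bayesian persuasion (Kamenica and Gentzkow, 2011).

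**Fairness in Strategic ML:** Following Hardt et al. (2016), disparities have been traced to unequal manipulation costs (Hu et al., 2019; Milli et al., 2019) and unequal information (Bechavod et al., 2022). Braverman and Garg (2020) randomize the classifier, while we randomize only the disclosure. Maximizing the smallest individual probability is a standard objective for lotteries (e.g., García-Soriano and Bonchi, 2020).

**Convex Geometry:** The mean of a version space is known as its Bayes point (Herbrich et al., 2001). Theorem 2 relies on the solution of the slicing problem by Klartag and Lehec (2025). It also uses two standard ideas: relating variances to central sections (Hensley, 1980), and bounding small values of a support function by the volume of the polar body (see Brazitikos et al., 2014).

## 3 PROBLEM FORMULATION

**Safety:** The organization uses a model $h^*\in\mathcal H$ on a feature space $\mathcal X$. It chooses $\mathcal E\subseteq\mathcal X$ and publishes $(x,h^*(x))$ for all $x\in\mathcal E$. Applicants restrict their prior $\mathcal U$ to the version space $\mathcal H_C$ of models consistent with these labels. Write
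$$\rho(x)=\Pr_{h\sim\mathcal U(\mathcal H_C)}(h(x)=1),\qquad \pi(x,x')=\rho(x')-\rho(x).$$
A *boundary pair* satisfies $\|x-x'\|<r$ and $h^*(x)\ne h^*(x')$. The *boundary certainty* $\Pi(\mathcal E)$ is the supremum of $\pi$ over boundary pairs. We call $\mathcal E$ *safe* if $\mathcal U(\mathcal H_C)>0$ and $\Pi(\mathcal E)\le\kappa$.

**Access:** A *safe lottery* is a random set $\mathcal E$, with jointly measurable indicator, that is safe almost surely. Its *access* is
$$A=\inf_{x\in\mathcal X}\Pr(x\in\mathcal E).$$
Its *omission rate* is the probability that a uniformly random profile lies outside $\mathcal E$. Margin-distancing has access zero.

**Policy Goals:** The organization wants high access and a low omission rate. This gives our question:

> How large can the access of a safe lottery be, and how much transparency must be given up to attain it?

One obstruction holds for every model class and prior.

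**Proposition 1.** *If $\kappa<1$ and a boundary pair exists, every safe lottery has access at most $1/2$.*

Indeed, publishing both members of a boundary pair gives $\Pi=1$. Their probabilities of being explained therefore sum to at most one.

**Simple Example:** Take thresholds on $[0,1]$ with a uniform prior and true threshold $1/2$. Withholding a gap of length $\ell\in(r,1/2)$ gives $\Pi=r/\ell$, whether the gap is centered at $1/2$ or has $1/2$ as an endpoint. A coin toss between the gaps $[1/2-\ell,1/2)$ and $[1/2,1/2+\ell)$ thus gives access $1/2$ at no cost. This solution fails on the sphere, where publishing one whole side of a homogeneous linear model identifies it.

## 4 HOMOGENEOUS LINEAR MODELS

From now on, $\mathcal X$ is the unit sphere in $\mathbb R^d$, with uniform probability measure $\sigma$. Models are $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for unit vectors $w$, with $\operatorname{sign}(0)=1$. The prior is uniform, and $h^*=h_{w^*}$. We assume $d\ge5$ and $0<\kappa\le1/2$. The letters $c,C$ denote positive universal constants that may change between occurrences. Proofs are in Appendix A.

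| Notation | Meaning |
|---|---|
| $\lambda$ | $rd/\kappa$ |
| $u$ | unit vector from which margins are measured |
| $\theta$ | tilt, the angle between $u$ and $w^*$ |
| $\alpha$, $\phi$ | margin threshold and its angle, $\alpha=\sin\phi$ |
| $Q(s)$ | probability that a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ exceeds $s$ |

**Tilted Margin-distancing:** For a tilt $\theta\in[0,\pi/2]$ and a threshold $\alpha\in(0,1/2]$, define
$$\mathcal T(u,\alpha)=\{x\in\mathcal X: h^*(x)\langle u,x\rangle>\alpha\}.$$
These are the profiles that $h_u$ classifies correctly with margin above $\alpha$. Ordinary margin-distancing is the case $u=w^*$. We first describe the version space, extending Lemma 1 of Yan and Zhang.

**Lemma 1.** *Let $\Gamma=\{w:\langle w,u\rangle\ge\|w\|\cos\phi\}$. Up to a null set, the version space of $\mathcal T(u,\alpha)$ consists of the unit vectors in the cone $\Gamma+\mathbb R_+w^*$.*

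When $\theta>\phi$, this is a cap with a spike whose tip is $w^*$. Having $w^*$ at a tip is what permits examples arbitrarily close to the true boundary. The next theorem shows that the spike does not endanger safety.

**Theorem 1.** *For every tilt $\theta\in[0,\pi/2]$, we have $\Pi(\mathcal T(u,\alpha))\le4r\sqrt d/\alpha$.*

For tilts much larger than the threshold, tilting does not even cost a constant factor.

**Proposition 2.** *Let $d\to\infty$ with $\alpha/\sin\theta\to0$ and $r\sqrt d/\alpha\to s\in(0,\infty)$. Then, with $\Phi$ the normal distribution function,*
$$\limsup\Pi(\mathcal T(u,\alpha))\le2\Phi(s/2)-1\le\liminf\Pi(\mathcal T(w^*,\alpha)).$$

**Structure of Safe Sets:** We now turn to arbitrary explanation sets. The *Bayes point* of a nonempty safe set is its posterior mean of $w$, scaled to unit length.

**Theorem 2.** *There is a universal $c_0\in(0,1]$ for which the following holds with $\beta=c_0r\sqrt d/\kappa$. Let $\mathcal E$ be nonempty and safe, with Bayes point $u$.*

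1. *We have $\langle u,w^*\rangle\ge0$, and $h^*(x)\langle u,x\rangle>0$ for every $x\in\mathcal E$.*
2. *Let $V$ be a two-dimensional subspace containing $w^*$ and $u$. Write $x\sim\sigma$ as $x_V+x_\perp$, with $x_V\in V$ and $x_\perp\in V^\perp$. For every value of $x_V$ in the open unit disc,*
$$\Pr(x\in\mathcal E\mid x_V)\le\left(\frac{\big(h^*(x)\langle u,x\rangle\big)_+}{\beta\,\|x_\perp\|}\right)^{d-4}.\tag{1}$$

The right side of (1) depends only on $x_V$. Averaging it shows that tilted sets nearly contain all safe sets.

**Corollary 1.** *Suppose $\beta\le2$. If $\mathcal E$ is safe with Bayes point $u$, then*
$$\sigma\big(\mathcal E\setminus\mathcal T(u,\beta/4)\big)\le2^{4-d}.$$
*The set $\mathcal T(u,\beta/4)$ is itself safe for manipulation radius $c_0r/16$.*

Thus, at the price of a constant factor in $r$, any safe lottery can be replaced draw by draw with a tilted one. Only an exponentially small fraction of profiles lose their explanation in each draw.

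**Optimal Access:** Our lottery fixes $\theta$ and chooses the direction of the tilt uniformly at random. Theorem 2 lets us compare it with all other lotteries.

**Theorem 3.** *Suppose $r\sqrt d/\kappa\le1/8$. The supremum $A^*$ of the access of safe lotteries satisfies*
$$Q(6r\sqrt d/\kappa)\le A^*\le Q(c\,r\sqrt d/\kappa).$$
*Hence $A^*=1/2-\Theta(\lambda)$ for $\lambda\le1$, and $A^*=e^{-\Theta(\lambda^2)}$ for $\lambda\ge1$.*

**Theorem 4.** *Let $\ell,\Delta\in(0,1/2]$.*

1. *If $\ell\Delta\ge4\lambda$, some safe lottery has omission rate at most $\ell$ and access at least $1/2-\Delta$.*
2. *If such a lottery exists, then $\ell\Delta\ge c\min\{1,\lambda\}$.*

For small $\lambda$, ordinary margin-distancing withholds a $\Theta(\lambda)$ fraction of profiles and has access zero. By Theorem 4, access $0.49$ costs only a constant factor more. Reaching the optimal access $1/2-O(\lambda)$ forces the organization to withhold a constant fraction of all explanations.

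## 5 INFORMED APPLICANTS

So far, applicants use only the published labels. An applicant who knew the lottery could do better, by locating the tip of the version space.

We therefore consider *informed* applicants. Here $w^*$ is drawn from $\mathcal U$, and the organization commits to a public randomized rule. The rule maps $w^*$ to a message $S$, in a standard Borel space, that specifies a correctly labeled set $\mathcal E$. Applicants compute $\pi$ from the conditional law of $w^*$ given $S$. The rule is *safe* if almost surely $\pi\le\kappa$ on all boundary pairs. Its access is $\inf_{w^*,x}\Pr(x\in\mathcal E\mid w^*)$.

**Theorem 5.** *Against informed applicants, the optimal access $A^*_{\mathrm{inf}}$ satisfies*
$$\frac\kappa2\big(1-5\sqrt\lambda\big)\le A^*_{\mathrm{inf}}\le\frac\kappa2 .$$
*The upper bound holds for every $r>0$ and every common prior.*

The rule behind the lower bound always publishes a tilted set. With probability just below $\kappa$, the tip of the version space is the true model. Otherwise the true model lies in the cap.

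## 6 CONCLUSION

In the spherical linear model, safety does not require that borderline applicants always go unexplained. It requires a margin around the inferred model, which the organization can move at random. This has a cost beyond omission. By inequality (5) in the appendix, covering nearly half of the boundary forces the Bayes point away from $w^*$, even though every published label is true.

Several directions remain open. 1) What are the sharp constants in Theorems 3 and 4? 2) What is the correct second-order term in Theorem 5? 3) Theorem 1 concerns the release of a whole tilted set. What guarantees are possible for a finite pool of prototypes, or for nonlinear models?

## A Proofs

Let $B^n$ be the unit ball of $\mathbb R^n$ and $v_n$ its volume. To an explanation set we associate the closed convex cone
$$K=\{w\in\mathbb R^d: h^*(x)\langle w,x\rangle\ge0\text{ for all }x\in\mathcal E\}.$$
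It contains $w^*$. The version space is contained in $K$ and includes every unit vector in its interior. So the posterior is defined exactly when $K$ has interior. In that case it is uniform on the unit vectors of $K$, and $\rho$ is continuous.

We use the following known facts.

**Fact 1.** Deleting two coordinates of a uniform unit vector in $\mathbb R^{n+2}$ leaves a uniform point of $B^n$, independent of the polar angle of the deleted pair. For $n\ge3$, one coordinate of a uniform unit vector in $\mathbb R^n$ has density $p_n(1-s^2)^{(n-3)/2}$, where $c\sqrt n\le p_n\le\sqrt{(n-1)/2\pi}$. Also $v_n/v_{n+1}=p_{n+3}$.

**Fact 2** (see Lovász and Vempala, 2007, Section 5). Marginals of log-concave functions are log-concave. A real log-concave variable lies on each side of its mean with probability at least $1/e$. If its variance is one, its density is at most one.

**Fact 3.** Let $M\subset\mathbb R^d$ be a convex body whose uniform measure has mean zero and identity covariance, and let $M^\circ$ be its polar. Then:

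- $\operatorname{vol}(M)\ge c^d$ (Klartag and Lehec, 2025);
- $M\subseteq(d+1)B^d$ (Kannan et al., 1995);
- $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\le v_d^2$ (the Blaschke–Santaló inequality).

**Fact 4** (Rogers and Shephard, 1958). For a convex body $N\subset\mathbb R^d$ and a $k$-dimensional subspace $F$ with orthogonal projection $P_F$,
$$\operatorname{vol}_k(P_FN)\operatorname{vol}_{d-k}(N\cap F^\perp)\le\binom dk\operatorname{vol}(N).$$

### A.1 Section 4 Proofs

**Proof of Lemma 1.** The vectors $h^*(x)x$, for $x\in\mathcal T(u,\alpha)$, generate a cone whose closure is
$$\{z:\langle z,w^*\rangle\ge0\}\cap\{z:\langle z,u\rangle\ge\alpha\|z\|\}.$$
Here we use that the interiors of these two cones meet, at $u+\varepsilon w^*$ for small $\varepsilon>0$. Their duals are $\mathbb R_+w^*$ and $\Gamma$. The dual of the intersection is the closure of the sum of the duals. The sum is already closed, because $-w^*\notin\Gamma$. ∎

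For the next three proofs, let $K=\Gamma+\mathbb R_+w^*$ and $n=d-2$. Write $u=\cos\theta\,w^*+\sin\theta\,v$ with $v\perp w^*$ a unit vector, and let $V=\operatorname{span}(w^*,v)$. Parametrize unit vectors by
$$w=\sqrt{1-\|y\|^2}\,e(t)+y,\qquad e(t)=\cos t\,w^*+\sin t\,v,\qquad y\in V^\perp.$$
By Fact 1, the uniform measure is proportional to $dt\,dy$. Let $W$ be a posterior sample, with coordinates $(T,Y)$.

**Lemma 2.** *The following hold.*

1. *$T\in[-\pi/6,2\pi/3]$ and $\|Y\|\le\alpha$.*
2. *The version space has $dt\,dy$-measure at least $v_{n+1}\alpha^{n+1}$.*
3. *$\|Y\|/\alpha$ stochastically dominates a $\mathrm{Beta}(n,2)$ variable. In particular, $\mathbb E\|Y\|^{-1}\le2/\alpha$.*

*Proof.* (1) The angle $t$ ranges over $I=[\min(0,\theta-\phi),\theta+\phi]$, and $\phi\le\pi/6$. If $w=z+\mu w^*$ with $z\in\Gamma$ and $\mu\ge0$, then
$$\|w_\perp\|=\|z_\perp\|\le\langle z,u\rangle\tan\phi\le\langle w,u\rangle\tan\phi\le\|w_V\|\tan\phi.$$
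For unit $w$, this says $\|w_\perp\|\le\alpha$.

(2) We have $\langle w,u\rangle^2=(1-\|y\|^2)\cos^2(t-\theta)\ge1-\|y\|^2-(t-\theta)^2$. So $\Gamma$ contains all points with $\|y\|^2+(t-\theta)^2\le\alpha^2$.

(3) The cone $K$ is convex and invariant under orthogonal maps of $V^\perp$. Hence
$$K=\{a+y:a\in K\cap V,\ y\in V^\perp,\ \|y\|\le G(a)\}$$
for a nonnegative, concave, 1-homogeneous function $G$. Put $g(t)=G(e(t))$. Since $e(t-s)+e(t+s)=2\cos s\,e(t)$, whenever $t\pm s\in I$ we have
$$g(t-s)+g(t+s)\le2\cos s\,g(t)\le2g(t).$$
Thus $g$ is concave on $I$. The version space is $\{\|y\|\le R(t)\}$ with $R=g/\sqrt{1+g^2}$. The function $R$ is also concave, and its maximum is $\alpha$.

The length $\Lambda(s)$ of $\{t:R(t)\ge s\}$ is therefore concave and nonnegative on $[0,\alpha]$. It follows that $\Lambda(s)/(\alpha-s)$ is nondecreasing. The density of $\|Y\|$ is proportional to $s^{n-1}\Lambda(s)$, so it dominates the density proportional to $s^{n-1}(\alpha-s)$ in likelihood ratio. Finally, the reciprocal of a $\mathrm{Beta}(n,2)$ variable has mean $(n+1)/(n-1)\le2$. ∎

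**Proof of Theorem 1.** We may assume $r\le1/4$, since otherwise the bound exceeds one. Let $(x,x')$ be a boundary pair. The short arc between them contains a point $z\perp w^*$, within distance $r$ of both. A model that separates $x$ from $x'$ must satisfy $|\langle w,z\rangle|\le r$. Hence
$$\pi(x,x')\le\Pr(|\langle W,z\rangle|\le r).\tag{2}$$
Write $z=av+by_0$, with $y_0\in V^\perp$ a unit vector and $a^2+b^2=1$. Then
$$\langle W,z\rangle=a\sqrt{1-\|Y\|^2}\sin T+b\langle Y,y_0\rangle.$$

*Case $|b|\ge1/2$.* Given $T$ and $\|Y\|$, the direction of $Y$ is uniform. By Fact 1 and Lemma 2, the probability in (2) is at most
$$\frac{2r}{|b|}\sqrt{\frac d{2\pi}}\;\mathbb E\|Y\|^{-1}\le\frac8{\sqrt{2\pi}}\cdot\frac{r\sqrt d}\alpha\le\frac{4r\sqrt d}\alpha.$$

*Case $|b|<1/2$.* Fix $y$ with $\|y\|\le\alpha$. The coefficient of $\sin t$ has absolute value at least $3/4$. So the event in (2) forces $|\sin t|\le\frac43(r+\frac14)\le\frac23$. Since $t\in[-\pi/6,2\pi/3]$, this places $t$ in an interval on which $\cos t\ge2/3$. On that interval $\langle w,z\rangle$ is monotone in $t$, with slope at least $1/2$ in absolute value.

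The event thus occupies a set of $t$ of length at most $4r$. By Lemma 2 and Fact 1, its probability is at most
$$\frac{4r\,v_n\alpha^n}{v_{n+1}\alpha^{n+1}}\le\frac{4r}\alpha\sqrt{\frac d{2\pi}}.\qquad∎$$

**Proof of Proposition 2.** The assumptions imply that $\alpha$, $r/\alpha$ and $\varepsilon:=\alpha/\sin(\theta-\phi)$ all tend to zero. Every unit $w\in\Gamma$ has $\|w_\perp\|\le\alpha$ and $\langle w,v\rangle\ge\sin(\theta-\phi)$. Adding a multiple of $w^*$ changes neither quantity, so $\|Y\|\le\varepsilon\langle W,v\rangle$.

Take a boundary pair, with $z,a,b$ as above. If $|a|\ge2\varepsilon$, then $|\langle W,z\rangle|\ge\|Y\|$. By (2) and Markov's inequality,
$$\pi(x,x')\le\Pr(\|Y\|\le r)\le2r/\alpha\to0.$$

Otherwise $\|x_\perp\|\ge1-2\varepsilon-r$. We use the bound $\pi(x,x')\le\Pr(-r\le\langle W,x\rangle<0)$. Given $T$ and $\|Y\|$, the variable $\langle W,x\rangle$ is a constant plus $\|x_\perp\|\|Y\|\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^n$. Since $\zeta$ is symmetric and unimodal,
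$$\pi(x,x')\le\Pr\big((1-2\varepsilon-r)\|Y\||\zeta|\le r/2\big).$$
By Lemma 2, $\|Y\|/\alpha\to1$ in probability, and $\sqrt d\,\zeta$ is asymptotically standard normal. So this bound tends to $2\Phi(s/2)-1$.

For $u=w^*$, use the pairs $(y_0\mp\tau w^*)/\sqrt{1+\tau^2}$ with $\tau\uparrow r/2$. They give
$$\Pi\ge\Pr\big(|\langle Y,y_0\rangle|\le\tfrac r2\langle W,w^*\rangle\big)\ge\Pr\big(\alpha|\zeta|\le\tfrac r2\sqrt{1-\alpha^2}\big),$$
which has the same limit. ∎

Theorem 2 needs two lemmas. The first converts safety into a lower bound on variance.

**Lemma 3.** *Let $(\xi,\eta)$ have a log-concave density $f$, with $\mathbb E\xi=0$, $\operatorname{Var}\xi=1$, $\eta\ge0$ and $\mathbb E\eta=1$. If $s>0$ and $\Pr(|\xi|\le s\eta)\le\kappa\le1/2$, then $s\le4000\kappa$.*

*Proof.* The function $t\mapsto\Pr(\eta\ge t)$ is log-concave. It equals $1$ at $0$ and is at least $1/e$ at $1$. Hence $\Pr(\eta<0.1)\le1-e^{-0.1}\le0.1$.

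If $s\ge20$, Chebyshev's inequality gives $\Pr(|\xi|\le s\eta)\ge1-0.1-1/4>\kappa$. So $s<20$.

The function $g(a)=\int_{0.1}^\infty f(a,b)\,db$ is log-concave. By Fact 2 and Chebyshev's inequality, its integral over each of $[0.1,4]$ and $[-4,-0.1]$ is at least
$$1/e-0.1-1/16-0.1>0.1.$$
So $g\ge1/40$ somewhere in each of these intervals, and hence throughout $[-0.1,0.1]$. Integrating over $|a|\le\min(s,1)/10$ gives $\kappa\ge\min(s,1)/200\ge s/4000$. ∎

The second converts variance into a bound on polar volume.

**Lemma 4.** *Let $M\subset\mathbb R^d$ be a convex body with centroid $0$ and covariance $\Sigma$. Let $F$ be a subspace of dimension $k=d-4$ on which $\|\Sigma^{-1/2}y\|\le\|y\|/\delta$. Then the polar of $M\cap F$ within $F$ satisfies*
$$\operatorname{vol}_k\big((M\cap F)^\circ\big)\le\left(\frac C{\delta\sqrt d}\right)^kv_k.$$

*Proof.* Put $M_0=\Sigma^{-1/2}M$ and $F_0=\Sigma^{-1/2}F$. Fact 3 gives $\operatorname{vol}(M_0^\circ)\le(C/d)^d$ and $M_0^\circ\supseteq B^d/(d+1)$. Since $(M_0\cap F_0)^\circ=P_{F_0}M_0^\circ$, Fact 4 gives
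$$\operatorname{vol}_k\big((M_0\cap F_0)^\circ\big)\le\binom d4\frac{(d+1)^4}{v_4}\left(\frac Cd\right)^d\le\left(\frac{C'}{\sqrt d}\right)^kv_k.$$
The last step uses $d\le5k$ and $v_k\ge(c/\sqrt d)^k$.

The map $J=\Sigma^{-1/2}:F\to F_0$ has $|\det J|\le\delta^{-k}$. Moreover, $(M\cap F)^\circ=J^*(M_0\cap F_0)^\circ$, where $J^*$ is the adjoint. The claim follows. ∎

**Proof of Theorem 2.** Let $Z$ be uniform on the convex body $L=K\cap B^d$, with mean $m$ and covariance $\Sigma$. The direction of $Z$ follows the posterior and is independent of $\|Z\|$. The point $m$ is interior to $K$, while $0$ is not, because $\mathcal E$ is nonempty. So $m\ne0$ and $u=m/\|m\|$.

*Item 1.* Since $u$ is interior to $K$, it satisfies each constraint strictly. This is the second assertion. For the first, we show more generally that
$$\langle u,w\rangle\ge0\quad\text{for all }w\in K.\tag{3}$$
Let $\gamma$ be the standard Gaussian measure. For $t\ge0$ we have $K+tw\subseteq K$, so
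$$0\ge\frac{d}{dt}\Big|_{t=0}\gamma(K+tw)=-\Big\langle\int_Kz\,d\gamma(z),\,w\Big\rangle.$$
In polar coordinates, the integral is a positive multiple of $u$. This proves (3).

*Item 2.* Fix a unit vector $y\in V^\perp$ and $0<\tau<r/2$, and set $x_\pm=(y\pm\tau u)/\sqrt{1+\tau^2}$. If $\langle u,w^*\rangle>0$, then $(x_-,x_+)$ is a boundary pair. If $\langle u,w^*\rangle=0$, it is a limit of boundary pairs, obtained by perturbing $u$ toward $w^*$. In both cases, safety and (3) give
$$\kappa\ge\pi(x_-,x_+)=\Pr\big(|\langle Z,y\rangle|\le\tau\langle Z,u\rangle\big).$$
We have $\mathbb E\langle Z,y\rangle=0$ and $\mathbb E\langle Z,u\rangle=\|m\|$. Rescale, apply Lemma 3, and let $\tau\uparrow r/2$. This gives
$$\sqrt{\langle\Sigma y,y\rangle}\ge\delta:=\frac{r\|m\|}{8000\kappa}.$$

By the Courant–Fischer theorem, $\Sigma$ has at least $d-2$ eigenvalues that are at least $\delta^2$. The span of their eigenvectors meets $V^\perp$ in dimension at least $d-4$. Choose a subspace $F$ of dimension $d-4$ in this intersection. Lemma 4 applies to $M=L-m$ and $F$.

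Now fix $x_V$. This fixes the label $b=h^*(x)$ and the number
$$q=\frac{b\langle m,x\rangle}{\|x_\perp\|}.$$
If $q\le0$, item 1 shows that $x\notin\mathcal E$, so assume $q>0$. Write $x_\perp=\|x_\perp\|U$, where $U$ is uniform on the unit sphere of $V^\perp$.

If $x\in\mathcal E$, then $b\langle m+y,x\rangle\ge0$ for all $y\in M\cap F$. Equivalently,
$$-b\,P_FU\in q\,(M\cap F)^\circ.$$
Since $\dim V^\perp=\dim F+2$, Fact 1 shows that $P_FU$ is uniform on the unit ball of $F$. By Lemma 4, the event has probability at most $\big(Cq/(\delta\sqrt d)\big)^{d-4}$. The factor $\|m\|$ cancels between $q$ and $\delta$, which gives (1). ∎

**Proof of Corollary 1.** By Fact 1, $x_\perp$ is uniform on $B^{d-2}$. Hence $\mathbb E\|x_\perp\|^{-(d-4)}=(d-2)/2\le2^{d-4}$. Outside $\mathcal T(u,\beta/4)$, the right side of (1) is at most $(4\|x_\perp\|)^{-(d-4)}$. Averaging proves the first claim, and Theorem 1 gives the second. ∎

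For Theorems 3 and 4, we first analyze the tilted lottery.

**Lemma 5.** *Let $0<\theta\le\pi/4$, and let $u=\cos\theta\,w^*+\sin\theta\,v$ with $v$ a uniform unit vector orthogonal to $w^*$. The lottery $\mathcal T(u,\alpha)$ has omission rate at most $\theta/\pi+\alpha\sqrt d$. Its access is at least*
$$Q(\alpha/\sin\theta)\ge\frac12-\frac\alpha{\sin\theta}\sqrt{\frac d{2\pi}}.$$

*Proof.* An omitted profile has $h_u(x)\ne h^*(x)$ or $|\langle u,x\rangle|\le\alpha$. These sets have measure $\theta/\pi$ and at most $\alpha\sqrt d$, respectively.

Given $x$, write $h^*(x)x=\sin s\,w^*+\cos s\,z$, with $s\in[0,\pi/2]$ and $z\perp w^*$ a unit vector. The event $\langle v,z\rangle>\alpha/\sin\theta$ has probability $Q(\alpha/\sin\theta)$. Since $\cos\theta>\alpha$, on this event
$$h^*(x)\langle u,x\rangle=\cos\theta\sin s+\sin\theta\cos s\,\langle v,z\rangle>\alpha(\sin s+\cos s)\ge\alpha.$$
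The displayed estimate on $Q$ follows from Fact 1. ∎

For the converse, let $s_j(\mathcal E)$ be the fraction of the level set $\{x\in\mathcal X:\langle w^*,x\rangle=1/j\}$ that lies in $\mathcal E$. Define the *boundary share* $s(\mathcal E)=\limsup_js_j(\mathcal E)$. By Fubini's theorem and Fatou's lemma, every lottery satisfies
$$A\le\mathbb E\,s(\mathcal E).\tag{4}$$

**Lemma 6.** *Let $\mathcal E$ be safe, with Bayes point at angle $\theta$ from $w^*$. Put $b=\beta/\sqrt{\beta^2+\sin^2\theta}$. Then $s(\mathcal E)\le Q(b/2)$.*

*Proof.* Let $p(t)=p_{d-1}(1-t^2)^{(d-4)/2}$ be the density whose tail is $Q$. Average (1) over the level $1/j$ and let $j\to\infty$. Dominated convergence gives
$$s(\mathcal E)\le\int_0^1\min\left\{1,\Big(\frac{t\sin\theta}{\beta\sqrt{1-t^2}}\Big)^{d-4}\right\}p(t)\,dt.$$
The part over $[b,1]$ is at most $Q(b)$. Since $b\sin\theta/\beta=\sqrt{1-b^2}$, the part over $[0,b]$ is at most
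$$p_{d-1}\int_0^b\Big(\frac{t\sin\theta}\beta\Big)^{d-4}dt=\frac{b\,p(b)}{d-3}\le\int_{b/2}^bp(t)\,dt.$$
The last step uses $d\ge5$ and the monotonicity of $p$ on $[0,1]$. Adding the two parts proves the lemma. ∎

**Proof of Theorem 3.** For the lower bound, take $\alpha=4r\sqrt d/\kappa\le1/2$ and $\theta=\pi/4$. The lottery of Lemma 5 is safe by Theorem 1. Its access is at least $Q(\sqrt2\alpha)\ge Q(6r\sqrt d/\kappa)$.

For the upper bound, $\beta\le1$ implies $b\ge\beta/\sqrt2$ in Lemma 6. So every safe set has boundary share at most $Q(\beta/3)$, and (4) applies. The two asymptotic forms follow from the density in Fact 1. ∎

**Proof of Theorem 4.** (1) Take $\alpha=4\lambda/\sqrt d\le1/4$ and $\theta=\pi\ell/2$, so that $\sin\theta\ge\ell$. The lottery of Lemma 5 is safe by Theorem 1. Its omission rate is at most $\ell/2+4\lambda\le\ell/2+\ell\Delta\le\ell$. Its access is at least $1/2-4\lambda/\ell\ge1/2-\Delta$.

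(2) For a safe set, put $\ell_{\mathcal E}=1-\sigma(\mathcal E)$ and $\Delta_{\mathcal E}=1/2-s(\mathcal E)$. We claim that $\ell_{\mathcal E}\Delta_{\mathcal E}\ge c\min\{1,\lambda\}$. This is clear for the empty set, so let $\mathcal E$ have Bayes point $u$ at angle $\theta$ from $w^*$.

By Fact 1, $1/2-Q(t)\ge c\min\{1,t\sqrt d\}$ for $t\ge0$. In Lemma 6 we have $b\ge\min\{1,\beta/\theta\}/\sqrt2$, and $\beta\sqrt d=c_0\lambda$. Therefore, reading the minimum as $1$ when $\theta=0$,
$$\Delta_{\mathcal E}\ge c\min\{1,\lambda/\theta\}.\tag{5}$$

If $\theta\ge\lambda$, the claim follows from (5) and the bound $\ell_{\mathcal E}\ge\theta/\pi$, which comes from item 1 of Theorem 2.

If $\theta<\lambda$, then $\Delta_{\mathcal E}\ge c$. By (1), a profile with $|\langle u,x\rangle|\le\beta\|x_\perp\|/2$ is omitted with conditional probability at least $1/2$. Representing $x$ as a normalized Gaussian vector gives
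$$\ell_{\mathcal E}\ge\tfrac12\Pr\big(|g|\le\beta\chi_{d-2}/2\big)\ge c\min\{1,\lambda\},$$
where $g$ is standard normal and $\chi_{d-2}$ is an independent chi variable. This proves the claim.

For a lottery, (4) and the Cauchy–Schwarz inequality now give
$$\ell\Delta\ge\mathbb E\ell_{\mathcal E}\cdot\mathbb E\Delta_{\mathcal E}\ge\Big(\mathbb E\sqrt{\ell_{\mathcal E}\Delta_{\mathcal E}}\Big)^2\ge c\min\{1,\lambda\}.\qquad∎$$

### A.2 Section 5 Proofs

**Proof of Theorem 5, upper bound.** Inequality (4) still holds after averaging over $w^*$. So it suffices to show that $\mathbb E[s(\mathcal E)\mid S]\le\kappa/2$ almost surely.

Fix a message, with posterior $\mu$ and cone $K$. For almost every message, $\mu$ is supported on $K$ and the safety condition holds for $\mu$-almost every $w^*$. In particular, it holds whenever $w^*$ is an atom of $\mu$.

Every published positive example lies in the dual cone
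$$D=\{x:\langle w,x\rangle\ge0\text{ for all }w\in K\}.$$
If $D$ has empty interior, it lies in a hyperplane, and $s(\mathcal E)=0$. So assume that $D$ has an interior point $z_0$. Then $\langle w,z_0\rangle>0$ for all nonzero $w\in K$, and $K$ contains no antipodal pair.

For a unit vector $w\in K$, let $a(w)$ be the fraction of the unit sphere of $w^\perp$ that lies in $D$. Since $D$ is closed, Fatou's lemma gives $s(\mathcal E)\le a(w^*)$. We make three observations.

*(i) Any one or two atoms of $\mu$ have total mass at most $\kappa$.* Given atoms $w_1,w_2$, possibly equal, choose a unit vector $y$ orthogonal to both. Let $x_\pm$ be the normalizations of $y\pm\varepsilon z_0$. Every unit $w\in K$ has $h_w(x_+)\ge h_w(x_-)$, with strict inequality for $w_1$ and $w_2$. For small $\varepsilon$, this is a boundary pair of $w_1$. Hence $\mu(\{w_1,w_2\})\le\pi(x_-,x_+)\le\kappa$.

*(ii) Every $a(w)$ is at most $1/2$.* Otherwise the convex cone $D\cap w^\perp$ is all of $w^\perp$. Then $w$ is the only unit vector in $K$, and it is an atom of mass one. This contradicts (i).

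*(iii) We have $\sum_wa(w)\le1$.* This is the classical Crofton argument. Take distinct unit vectors $w_1,\dots,w_N\in K$ and a uniformly random two-dimensional subspace $P$. The expected number of unit vectors in $P\cap D\cap w_i^\perp$ is $2a(w_i)$. Almost surely these vectors are distinct for different $i$, and each lies on the boundary in $P$ of the convex cone $P\cap D$. A planar convex cone has at most two unit vectors on its boundary. Hence $\sum_i2a(w_i)\le2$.

By (iii), $a$ vanishes outside a countable set, so
$$\mathbb E[s(\mathcal E)\mid S]\le\int a\,d\mu=\sum_wa(w)\mu(\{w\}).$$
By (ii) and (iii), this sum is at most half the total mass of the two largest atoms. By (i), it is at most $\kappa/2$. ∎

**Proof of Theorem 5, lower bound.** We may assume $\lambda<1/25$. Set
$$\alpha=2\sqrt{\lambda/d},\qquad q=\kappa(1-2\sqrt\lambda).$$
Given $w^*$, the organization draws two unit vectors $p,u$ at angle $\pi/4$ as follows.

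- With probability $q$, it sets $p=w^*$ and draws $u$ uniformly at angle $\pi/4$ from $p$.
- Otherwise, it draws $u$ uniformly from the cap of angular radius $\phi=\arcsin\alpha$ around $w^*$. It then draws $p$ uniformly at angle $\pi/4$ from $u$.

The message is $(p,u)$. It specifies the set $\mathcal E=\{x:h_p(x)\langle u,x\rangle>\alpha\}$, labeled by $h_p$. These labels are correct in the first case because $p=w^*$. In the second case, $|\langle u,x\rangle|>\alpha$ and the angle between $u$ and $w^*$ is at most $\phi$, so $h^*(x)=h_u(x)=h_p(x)$.

By rotation invariance, $(p,u)$ has the same distribution in both cases. The posterior therefore puts mass $q$ on $p$, and spreads the rest uniformly over the cap of radius $\phi$ around $u$.

Consider any pair with $\|x-x'\|<r$. The atom contributes at most $q$ to $\pi(x,x')$. If no model in the cap separates the pair, the cap contributes nothing. Otherwise, apply Theorem 1 with a separating model in the role of $w^*$. By Lemma 1 the version space is then the cap itself, so the cap contributes at most $4r\sqrt d/\alpha=2\kappa\sqrt\lambda$. In total $\pi(x,x')\le\kappa$, and the rule is safe.

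With probability $q$, the rule runs the lottery of Lemma 5 with $\theta=\pi/4$. Its access is therefore at least
$$q\Big(\frac12-\alpha\sqrt{d/\pi}\Big)=\frac\kappa2\big(1-2\sqrt\lambda\big)\big(1-4\sqrt{\lambda/\pi}\big)\ge\frac\kappa2\big(1-5\sqrt\lambda\big).\qquad∎$$
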